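# A sharp spectral set bound for constraint preconditioning of singular saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether polynomial accelerations of the general constraint preconditioning (GCP) iteration can be analyzed on a set that does not depend on the constraint matrix $B$. Let $W$ and $P$ be the positive definite $(1,1)$ blocks of the system and of the preconditioner, and let the numerical range of $P$ lie in the sector $|\arg z|\le\alpha$, where $0<\alpha<\pi/2$. We work on the null space of $B$, of dimension $d$, in the norm given by the symmetric part of $P$. There, every polynomial of degree at most $k$ in the preconditioned matrix is bounded by its maximum modulus on the set $\{x^*Wx/x^*Px\}$, times $C_\alpha\min\{d,\log(k+2)\}^{2\alpha/\pi}$. For the skew-triangular preconditioner of Botchev and Golub with $\omega\|L_s\|_2=\ell\in(0,1)$, this gives the exponent $(4/\pi)\arctan\ell$. For every $\ell$, $d$ and $k$ we construct a real problem and a polynomial that attain the bound up to a constant depending only on $\ell$. Thus Crouzeix's inequality has no dimension-free analogue for these pencils, and the order of its failure is determined.

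## 1. Introduction

We study the saddle-point system

$$
Ax:=\begin{pmatrix}W&B^T\\-B&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=b,\qquad b\in\operatorname{range}(A).\tag{1.1}
$$

Here $W\in\mathbb R^{n\times n}$ is positive definite but need not be symmetric, and $B\in\mathbb R^{m\times n}$ may have dependent rows. Discretized Oseen equations for enclosed flows are the standard example. We put $d=n-\operatorname{rank}(B)$ and assume $d\ge1$.

A constraint preconditioner [1] keeps $B$ and replaces $W$ by a positive definite matrix $P$:

$$
M=\begin{pmatrix}P&B^T\\-B&0\end{pmatrix}.
$$

Let $H$ and $S$ be the symmetric and skew-symmetric parts of $W$, and let $L_s$ be the strictly lower triangular part of $S$. Golub and Wathen [2] took $P=\omega H$ with $\omega>0$. For strongly nonsymmetric $W$, Botchev and Golub [3] proposed

$$
P=\frac1\omega(I+\omega L_s)(I-\omega L_s^T).\tag{1.2}
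$$

For rank-deficient $B$, Yang, Zhang and Wu [4], following Cao [5], used the Moore–Penrose inverse to define the GCP iteration

$$
x^{(k+1)}=x^{(k)}+M^\dagger(b-Ax^{(k)}).\tag{1.3}
$$

They characterized its convergence and gave sufficient conditions on $\omega$ for both choices of $P$. They also used $M$ inside GMRES and QMR, and studied these methods experimentally.

Such accelerations apply polynomials in $M^\dagger A$ to the error. One step of (1.3) enforces the constraints. After that step the errors in $u$ are governed by the map $G$ on $\operatorname{null}(B)$ defined by

$$
z^TPGu=z^TWu\qquad\text{for all }z,u\in\operatorname{null}(B).\tag{1.4}
$$

Whatever $B$ is, the eigenvalues of $G$ lie in

$$
\mathcal F=\Big\{\frac{x^*Wx}{x^*Px}:0\ne x\in\mathbb C^n\Big\}.
$$

This is the numerical range of the pencil, or ratio field of values [6, 7]. It excludes the origin and need not be convex. If complex constraints are admitted, each of its points is an eigenvalue of some $G$, as one sees by taking $\operatorname{null}(B)=\operatorname{span}\{x\}$. This suggests the following question.

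*Does $\max_{\mathcal F}|p|$ control $\|p(G)\|$ for all polynomials $p$ and all constraints, and with what constant?*

We use the norm $\|u\|_{P_H}=(u^*P_Hu)^{1/2}$, where $P_H$ is the symmetric part of $P$. For symmetric $P$ the question is Crouzeix's problem. Crouzeix [8] found a universal constant, Crouzeix and Palencia [9] lowered it to $1+\sqrt2$, and Jin [10] and Lorist and Schwenninger [11] recently obtained the optimal value $2$.

For nonsymmetric $P$ these theorems involve the numerical range of $G$, which depends on $B$ and need not lie in $\mathcal F$. Recent extensions to nonconvex domains [12, 13] require a lower bound on the double-layer potential of $G$ itself. The set $\mathcal F$ does give a resolvent estimate (compare [14]), but such estimates lead to powers of the degree $k$. The factor is linear in $k$ for Faber polynomials [15], and it is $k^{1-\varepsilon}$ for monomials on the unit disc [16]. Logarithmic bounds for all polynomials are known under the Tadmor–Ritt condition [17], which is stronger than the Kreiss condition. We have not found the question above in the literature.

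Its answer is governed by the angle

$$
\alpha(P)=\max_{x\ne0}|\arg x^*Px|<\pi/2 .
$$

If $\alpha(P)\le\alpha$ with $0<\alpha<\pi/2$, we prove that

$$
\|p(G)\|_{P_H}\le C_\alpha\min\{d,\log(k+2)\}^{2\alpha/\pi}\max_{\mathcal F}|p|,\qquad \deg p\le k.\tag{1.5}
$$

For every such $\alpha$, the order in both $d$ and $k$ is attained already by the preconditioner (1.2).

The proof uses a weighted form of the double-layer potential of Delyon and Delyon [18]. From [11] we take the idea of exploiting that the correction term in this potential commutes with the matrix. The decomposition into scales is McIntosh's square function method [19]. The examples use multipliers on a conditional basis, in the spirit of [20, 17].

Section 2 proves (1.5). Section 3 applies it to the two choices of $P$. Section 4 constructs the extremal examples, and Section 5 concludes.

## 2. Convergence properties

We first justify (1.4). The matrices $BW^{-1}B^T$ and $BP^{-1}B^T$ have the same null space as $B^T$. Hence $A$ and $M$ both have range $\mathbb R^n\times\operatorname{range}(B)$, so that $MM^\dagger A=A$ and $MM^\dagger b=b$. In particular, $x^{(1)}$ in (1.3) satisfies the second block row of (1.1). If $Bu=0$ and $M^\dagger A(u,v)=(u',v')$, then

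$$
Pu'+B^Tv'=Wu+B^Tv,\qquad Bu'=0,
$$

which means $u'=Gu$. Thus the first block of $p(M^\dagger A)(u,v)$ is $p(G)u$.

Let the columns of $Z$ be a $P_H$-orthonormal basis of $\operatorname{null}(B)$. Passing from $(W,P)$ to $(Z^TWZ,Z^TPZ)$ enlarges neither $\mathcal F$ nor $\alpha(P)$. Until Theorem 2.2 we may therefore assume that $W$ and $P$ are $d\times d$, that the norm is Euclidean, and that

$$
G=P^{-1}W,\qquad \operatorname{Re}P=I,\qquad \|P^{-1}\|\le1,\qquad\|P\|\le\sec\alpha .
$$

Here $\operatorname{Re}Y=(Y+Y^*)/2$. We write $\langle x,y\rangle=y^*x$ and $\beta=2\alpha/\pi$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$.

The set $\mathcal F$ is compact and connected. If it is a single point, then $G$ is a multiple of $I$ and there is nothing to prove. Otherwise we scale $W$ so that $\operatorname{diam}\mathcal F=1$. Fix $k\ge1$.

**Lemma 2.1.** *Let $\Psi_s$, $s\in\mathbb R$, be a continuous family of matrices that commute with $G$ and satisfy $30\int\Psi_s^3\,ds=I$. Put $\Lambda=1+\int\|\Psi_s\|\,ds$. Then (1.5) holds if the following three conditions are met:*

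1. *$\|p(G)\Psi_s\|\le C\max_{\mathcal F}|p|$ for all $s$ and all $p$ with $\deg p\le k$;*
2. *$\int(\|\Psi_sx\|^2+\|\Psi_s^*x\|^2)\,ds\le C\Lambda^\beta\|x\|^2$ for all $x$;*
3. *$\Lambda\le C\min\{d,\log(k+2)\}$.*

*Proof.* Apply the Cauchy–Schwarz inequality to

$$
\langle p(G)x,y\rangle=30\int\langle p(G)\Psi_s\,\Psi_sx,\Psi_s^*y\rangle\,ds.\qquad\Box
$$

We now construct such a family and verify the conditions in turn.

### 2.1. Construction of the family

Put $F(z)=zP-W$, $\epsilon=k^{-2}$ and

$$
\varrho(z)=\min_{\|x\|=1}|\langle F(z)x,x\rangle| .
$$

The function $\varrho$ is Lipschitz, vanishes on $\mathcal F$, and satisfies $\varrho(z)\ge\operatorname{dist}(z,\mathcal F)$.

For $z\notin\mathcal F$, the numerical range of $F(z)$ is convex and compact. Write its point nearest to the origin as $\varrho(z)\xi(z)$, with $|\xi(z)|=1$. Then $\xi$ is continuous and

$$
\operatorname{Re}\big(\overline{\xi(z)}F(z)\big)\succeq\varrho(z)I .
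$$

If $|\xi'-\xi(z)|\le\frac12\cos\alpha$, then $\operatorname{Re}(\overline{\xi(z)}\xi'P)\succeq\frac12I$. Therefore

$$
\varrho(z+t\xi')\ge\varrho(z)+t/2,\qquad t\ge0.\tag{2.1}
$$

Let $\tilde\varrho$ be the convolution of $\varrho$ with a smooth probability density. Choose the support of this density so close to the origin that $|\tilde\varrho-\varrho|\le\epsilon/2$, and that

$$
z-w\notin\mathcal F,\qquad|\xi(z-w)-\xi(z)|\le\tfrac12\cos\alpha
$$

whenever $w$ is in the support and $\epsilon/2\le\varrho(z)\le3\epsilon/2$. Averaging (2.1) gives

$$
\tilde\varrho(z+t\xi(z))\ge\epsilon+t/2\qquad\text{if }\tilde\varrho(z)=\epsilon,\ t\ge0.\tag{2.2}
$$

Let $\Omega$ be the component of $\{\tilde\varrho<\epsilon\}$ that contains $\mathcal F$. Every point of $\overline\Omega$ is within $3\epsilon/2$ of $\mathcal F$. By (2.2), the boundary is smooth and its outer unit normal $\nu$ satisfies $\operatorname{Re}(\bar\nu\xi)>0$. Also by (2.2), every boundary point is joined to infinity by a ray outside $\Omega$. Hence $\Omega$ is simply connected.

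On $\partial\Omega$ we have $\varrho\ge\epsilon/2$. Approximating $\xi$ uniformly, we find a smooth function $\theta:\partial\Omega\to(-\pi/2,\pi/2)$ with

$$
\operatorname{Re}\big(\bar\nu e^{-i\theta}F\big)\succeq\tfrac\epsilon4I\quad\text{on }\partial\Omega.\tag{2.3}
$$

Let $\mathcal A$ be the algebra of functions analytic in $\Omega$ and continuous on $\overline\Omega$, with the maximum norm. Solve the Dirichlet problem with data $-\theta$, take a harmonic conjugate and exponentiate. This gives $h\in\mathcal A$ with $\operatorname{Re}h>0$ on $\overline\Omega$ and $\arg h=-\theta$ on $\partial\Omega$. Define

$$
D=h(G),\qquad V=PD,\qquad \Xi(z)=\frac{\nu(z)}{2\pi h(z)}F(z)^{-1}.
$$

On $\partial\Omega$, the numerical radius of $F$ is at most $\frac52\sec\alpha$, so $\|F\|\le C$. Since $\nu/h=\nu e^{i\theta}/|h|$, inequality (2.3) gives

$$
\operatorname{Re}\Xi\succeq c\,\epsilon|h|^{-1}I,\qquad\|\Xi\|\le C\epsilon^{-1}|h|^{-1}.
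$$

By Cauchy's formula,

$$
\int_{\partial\Omega}f\,\Xi\,|dz|=f(G)V^{-1},\qquad f\in\mathcal A.\tag{2.4}
$$

Take $f=1$ and put $\mu=\int_{\partial\Omega}|h|^{-1}|dz|$. Then $\operatorname{Re}V^{-1}\succeq c\epsilon\mu I$ and $\|V^{-1}\|\le C\mu/\epsilon$. Consequently

$$
\operatorname{Re}V\succ0,\qquad\|D\|\,\|D^{-1}\|\le Ck^4.\tag{2.5}
$$

Finally, let $\psi(w)=w/(1+w)^2$ and

$$
R_s=(I+e^sD)^{-1}=(P+e^sV)^{-1}P,\qquad\Psi_s=\psi(e^sD)=R_s(I-R_s).
$$

Since $\operatorname{Re}(P+e^sV)\succeq I$, we have $\|R_s\|\le\sec\alpha$. The identity $\Psi_s\Psi_u=e^{s-u}R_s^2(I-R_u)^2$ then shows that

$$
\|\Psi_s\|\le C,\qquad\|\Psi_s\Psi_u\|\le Ce^{-|s-u|}.\tag{2.6}
$$

The eigenvalues of $D$ lie in the open right half-plane, and $\int\psi(e^sw)^3ds=1/30$ for $\operatorname{Re}w>0$. Hence $30\int\Psi_s^3\,ds=I$.

### 2.2. The first condition of Lemma 2.1

Define

$$
K=\sup\{\|g(G)\Psi_s\|:s\in\mathbb R,\ g\in\mathcal A,\ \|g\|_\infty\le1\}.
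$$

This number is finite by Cauchy's formula and (2.6). We show that $K\le C$.

For $f\in\mathcal A$, the matrix

$$
\Gamma_f=\frac1{2\pi}\int_{\partial\Omega}\frac{\bar f\nu}{h}\,(zI-G)^{-1}|dz|
$$

commutes with every function of $G$. By (2.4),

$$
\mathcal E_f(x,y):=\int_{\partial\Omega}f\,\langle(\Xi+\Xi^*)x,y\rangle\,|dz|
=\langle f(G)V^{-1}x,y\rangle+\langle x,\Gamma_fP^{-1}y\rangle .\tag{2.7}
$$

As $\Xi+\Xi^*$ is positive definite, the Cauchy–Schwarz inequality gives

$$
|\mathcal E_f(x,y)|\le\|f\|_\infty\,e(x)\,e(y),\qquad e(x)^2:=2\operatorname{Re}\langle V^{-1}x,x\rangle.\tag{2.8}
$$

From $V=PD$ we also have

$$
e(w)^2\le2\|w\|\,\|D^{-*}w\|,\qquad e(Vw)^2\le C\|w\|\,\|Dw\|.\tag{2.9}
$$

Fix $g$ with $\|g\|_\infty\le1$, and fix $s$. Replacing $h$ by $e^sh$ preserves $K$ and (2.7)–(2.9), so we may assume $s=0$. Write $\Psi=\Psi_0$, $T=g(G)\Psi$ and $Y=T\Psi$. Note that $D^{-1}\Psi=R_0^2$ has norm at most $C$, and that $TY=g^2(G)\Psi^3$. The definition of $K$ therefore gives

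$$
\|Y\|,\ \|D^{-1}Y\|,\ \|TY\|,\ \|D^{-1}TY\|\le CK.\tag{2.10}
$$

Choose $f=g\,h\,\psi(h)^2$. Since $\operatorname{Re}h>0$, we have $\|f\|_\infty\le1$. Moreover $f(G)V^{-1}=YP^{-1}$. For unit vectors $x_0,y_0$ put

$$
x=\Psi^*x_0,\qquad y=D^{-1}Yy_0 .
$$

Then $T^*x=Y^*x_0$, $Vy=PYy_0$ and $VTy=PTYy_0$. The terms containing $\Gamma_f$ in $\mathcal E_f(T^*x,Vy)$ and $\mathcal E_f(x,VTy)$ are equal, because $T$ commutes with $\Gamma_fD$. Subtraction yields

$$
\langle Y^*P^*YP^{-1}Y^*x_0,y_0\rangle
=\langle YP^{-1}x,PTYy_0\rangle+\mathcal E_f(T^*x,Vy)-\mathcal E_f(x,VTy).
$$

By (2.9) and (2.10), $e(x)\le C$, while $e(T^*x)$, $e(Vy)$ and $e(VTy)$ are at most $CK$. Hence

$$
\|Y^*P^*YP^{-1}Y^*\|\le C(K^2+K).\tag{2.11}
$$

To extract $\|Y\|$ from (2.11), let $Q=P^{-1}Y^*P^*Y$. Since $\operatorname{Re}(Y^*P^*Y)=Y^*Y$, we have $\|Y\|^2\le C\|Q\|$, and

$$
\|(tI+Q)^{-1}\|=\|(tP+Y^*P^*Y)^{-1}P\|\le C/t,\qquad t>0.
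$$

The identity $Q=tQ(tI+Q)^{-1}+Q^2(tI+Q)^{-1}$ gives $\|Q\|\le Ct+C\|Q^2\|/t$. Optimizing in $t$, we get $\|Q\|^2\le C\|Q^2\|$. But

$$
Q^2=P^{-1}(Y^*P^*YP^{-1}Y^*)P^*Y,
$$

so (2.11) implies $\|Y\|^4\le C(K^2+K)\|Y\|$. We have proved that, for all $s$ and all $\|g\|_\infty\le1$,

$$
\|g(G)\Psi_s^2\|\le C(K^2+K)^{1/3}.
$$

Insert this and (2.6) into

$$
g(G)\Psi_s=30\int g(G)\Psi_u^2\,\Psi_u\Psi_s\,du.
$$

The result is $K^3\le C(K^2+K)$, and hence $K\le C$.

It remains to pass from $\Omega$ to $\mathcal F$. Pommerenke's inequality [21] states that

$$
\max_E|p'|\le\frac{e\,k^2}{2\operatorname{cap}E}\max_E|p|
$$

for every connected compact set $E$ of positive logarithmic capacity and every polynomial of degree at most $k$. A continuum of diameter $1$ has capacity at least $1/4$. Thus $\max_{\mathcal F}|p^{(j)}|\le(2ek^2)^j\max_{\mathcal F}|p|$. Since $\overline\Omega$ lies within $3/(2k^2)$ of $\mathcal F$, Taylor's formula gives

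$$
\max_{\overline\Omega}|p|\le e^{3e}\max_{\mathcal F}|p|.
$$

The first condition follows.

### 2.3. The second condition of Lemma 2.1

This step uses only the assumptions on $P$ and the inequality $\operatorname{Re}V\succ0$. Put

$$
a(s)=\|\Psi_s\|,\qquad\tau(s)=\int_{-\infty}^sa(u)\,du.
$$

The function $a$ decays exponentially at both ends, and $a\le C_1$ by (2.6). Also $0\le\tau\le\Lambda$. We need two kernel estimates:

$$
\|\Psi_u^*P\Psi_s\|\le Ca(s)a(u)\quad\text{for all }s,u,\qquad
\|\Psi_u^*P\Psi_s\|\le Ce^{-(u-s)/2}\quad\text{for }u\ge s.\tag{2.12}
$$

The first is immediate. For the second, take unit vectors $x,y$ and put $x'=R_s^2x$ and $y'=\Psi_uy$. Then

$$
\|x'\|,\|y'\|\le C,\qquad\|Vx'\|\le Ce^{-s},\qquad\|Vy'\|\le Ce^{-u}.
$$

Writing $V=2\operatorname{Re}V-V^*$, we obtain

$$
|\langle Vx',y'\rangle|\le2\big(\operatorname{Re}\langle Vx',x'\rangle\operatorname{Re}\langle Vy',y'\rangle\big)^{1/2}+|\langle x',Vy'\rangle|
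\le Ce^{-(s+u)/2}+Ce^{-u}.
$$

Since $\langle P\Psi_sx,\Psi_uy\rangle=e^s\langle Vx',y'\rangle$, this proves (2.12).

Now let $x(\cdot)$ have norm one in $L^2(\mathbb R;\mathbb C^d)$, and define

$$
\Phi(\zeta)=\iint e^{\zeta(\tau(u)-\tau(s))}\langle P\Psi_sx(s),\Psi_ux(u)\rangle\,ds\,du .
$$

This function is entire, and $|\Phi(\zeta)|e^{-\Lambda|\operatorname{Re}\zeta|}$ is bounded. For real $t$,

$$
\Phi(it)=\langle Pw_t,w_t\rangle,\qquad w_t=\int e^{-it\tau(s)}\Psi_sx(s)\,ds.
$$

So on the imaginary axis $\Phi$ takes values in the closed sector $\Sigma=\{|\arg z|\le\alpha\}\cup\{0\}$.

Put $\delta=1/(4C_1)$, and suppose $\delta/2\le\operatorname{Re}\zeta\le\delta$. By (2.12), the kernel of $\Phi(\zeta)$ has norm at most

$$
Ce^{-(u-s)/4}\quad(u\ge s),\qquad
Ca(s)a(u)e^{-\delta(\tau(s)-\tau(u))/2}\quad(u<s).
$$

Because $\tau'=a$, its integral in either variable is at most $C$. Schur's test gives $|\Phi(\zeta)|\le C_2$ in this strip.

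Let $C_3=C_2/\sin\alpha$. The disc with centre $C_3$ and radius $C_2$ lies in $\Sigma$. Thus $\Phi+C_3$ takes values in $\Sigma$ on both boundary lines of the strip $0\le\operatorname{Re}\zeta\le\delta$. The sector is an intersection of two half-planes, so the maximum principle for bounded harmonic functions extends this to the whole strip. Consequently

$$
\Theta=(\Phi+2C_3)^{1/\beta}
$$

is analytic with nonnegative real part in the strip, and $|\Theta|\le C$ on its middle line.

An analytic function $q$ with nonnegative real part in the unit disc satisfies $|q(w)|\le|q(0)|(1+|w|)/(1-|w|)$. Apply this to $\Theta$ in the discs of radius $\delta/2$ centred on the middle line. It gives $|\Theta(\sigma+it)|\le C/\sigma$, and therefore

$$
|\Phi(\sigma+it)|\le C\sigma^{-\beta},\qquad0<\sigma\le\delta/2,\ t\in\mathbb R .
$$

The function $e^{\Lambda(\zeta-\sigma)}\Phi(\zeta)$ is bounded in the half-plane $\operatorname{Re}\zeta\le\sigma$. By the maximum principle, $|\Phi(0)|\le Ce^{\Lambda\sigma}\sigma^{-\beta}$. Choosing $\sigma=\delta/(2\Lambda)$, we find

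$$
\Big\|\int\Psi_sx(s)\,ds\Big\|^2=\operatorname{Re}\Phi(0)\le C\Lambda^\beta .
$$

By duality, $\int\|\Psi_s^*y\|^2ds\le C\Lambda^\beta\|y\|^2$.

Apply the same result to the pair $(P^*,V^*)$. Its family is $P^{-*}\Psi_s^*P^*$, and its value of $\Lambda$ is at most $C\Lambda$. This gives $\int\|\Psi_sy\|^2ds\le C\Lambda^\beta\|y\|^2$, and the second condition is proved.

### 2.4. The third condition of Lemma 2.1

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $D$, and put

$$
\vartheta(s)=\max_ie^{-|s+\log\sigma_i|}.
$$

Let $\Pi$ be the orthogonal projector onto the span of the right singular vectors with $e^s\sigma_i\ge1$. Then

$$
\|e^sD(I-\Pi)\|\le\vartheta(s),\qquad\|\Pi w\|\le\vartheta(s)\|e^sDw\|\quad\text{for all }w.
$$

In particular, $\|\Pi R_s\|\le\vartheta(s)\|I-R_s\|$. The decomposition

$$
\Psi_s=(I-R_s)\Pi R_s+R_s\,e^sD(I-\Pi)\,R_s
$$

now shows that $\|\Psi_s\|\le C\vartheta(s)$. On the other hand,

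$$
\int\vartheta(s)\,ds\le\min\{2d,\ 2+\log(\sigma_1/\sigma_d)\}.
$$

Together with (2.5), this proves the third condition.

Returning to the original matrices, we obtain the main result from Lemma 2.1.

**Theorem 2.2.** *Let $0<\alpha<\pi/2$. There is a constant $C_\alpha$ with the following property. Let $W$ and $P$ be positive definite with $\alpha(P)\le\alpha$, and let $B$ have a null space of dimension $d\ge1$. Then, for every $k\ge1$ and every polynomial $p$ of degree at most $k$,*

$$
\|p(G)\|_{P_H}\le C_\alpha\min\{d,\log(k+2)\}^{2\alpha/\pi}\max_{\lambda\in\mathcal F}|p(\lambda)| .
$$

The proof used neither the definiteness of $W$ nor the reality of the matrices. The theorem therefore holds for any complex pencil whose matrix $P$ is nonsingular and has its numerical range in $\{z\ne0:|\arg z|\le\alpha\}$.

GMRES minimizes the residual over polynomials with $p(0)=1$, so we also have the following.

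**Corollary 2.3.** *Under the same assumptions, apply unrestarted GMRES in the $P_H$ inner product to a system with matrix $G$. Its residuals satisfy*

$$
\|r^{(k)}\|_{P_H}\le C_\alpha\min\{d,\log(k+2)\}^{2\alpha/\pi}
\min_{\substack{\deg p\le k\\p(0)=1}}\ \max_{\mathcal F}|p|\;\|r^{(0)}\|_{P_H}.
$$

The last minimum is independent of $B$. It tends to zero geometrically by Runge's theorem, since $0\notin\mathcal F$ and the complement of $\mathcal F$ is connected by (2.1).

## 3. The two choices of the matrix $P$

### 3.1. Symmetric $P$

If $P$ is symmetric, then $\mathcal F$ is the numerical range of $P^{-1/2}WP^{-1/2}$. It contains the numerical range of $G$ in the $P$ inner product. By [10, 11], the factor in (1.5) can then be replaced by $2$.

For $P=\omega H$, the matrix of $G$ in a $P$-orthonormal basis is $\omega^{-1}I$ plus a skew-symmetric matrix. It is normal, so the factor is $1$.

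### 3.2. Nonsymmetric $P$

Let $P$ be given by (1.2), and suppose that $\ell=\omega\|L_s\|_2$ lies in $(0,1)$. Expanding the product gives

$$
\omega P=I+\omega S-\omega^2L_sL_s^T .
$$

For a unit vector $x$, put $t=\omega\|L_s^Tx\|_2\le\ell$. Then

$$
\omega\operatorname{Re}x^*Px=1-t^2,\qquad\omega|\operatorname{Im}x^*Px|\le2t .
$$

It follows that $P$ is positive definite and

$$
\alpha(P)\le\arctan\frac{2\ell}{1-\ell^2}=2\arctan\ell .
$$

Moreover, $(1-\ell^2)I\preceq\omega P_H\preceq I$. Operator norms in the $P_H$ norm and in the Euclidean norm therefore differ by a factor of at most $(1-\ell^2)^{-1/2}$. Theorem 2.2 takes the following form.

**Theorem 3.1.** *Let $W$ be positive definite, and let $P$ be given by (1.2) with $\omega\|L_s\|_2=\ell\in(0,1)$. For every $B$ with $d\ge1$, every $k\ge1$ and every polynomial $p$ of degree at most $k$,*

$$
\|p(G)\|_2\le C_\ell\min\{d,\log(k+2)\}^{(4/\pi)\arctan\ell}\max_{\mathcal F}|p| ,
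$$

*where $C_\ell$ depends only on $\ell$.*

## 4. Extremal examples

We show that Theorems 2.2 and 3.1 have the right order. Fix $\ell\in(0,1)$, and put $\alpha=2\arctan\ell$ and $\beta=2\alpha/\pi\in(0,1)$. Constants in this section depend only on $\ell$.

**The reduced pencil.** For an integer $r\ge2$, let $t=1-1/r$ and

$$
\phi(z)=\Big(\frac{1+tz}{1-tz}\Big)^{\beta},\qquad
g(z)=\phi(z)\,\phi\Big(\frac1{4z}\Big)=\sum_{j\in\mathbb Z}g_jz^j,\qquad\tfrac14\le|z|\le1 .
$$

The coefficients $g_j$ are real. On the unit circle, the arguments of the two factors of $g$ have opposite signs. Each has modulus at most $2\beta\arctan t$, which is less than $\alpha$. The modulus of the second factor lies in $[3/5,5/3]$. Hence

$$
|\arg g(z)|\le2\beta\arctan t<\alpha,\qquad
\operatorname{Re}g(z)\asymp\Big(\frac{|1+z|+1/r}{|1-z|+1/r}\Big)^{\beta},\qquad|z|=1.\tag{4.1}
$$

Let $P_0=(g_{i-j})_{i,j=1}^r$. Its quadratic form is the mean of $g(z)|\sum_jx_jz^j|^2$ over the unit circle. Thus

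$$
\alpha(P_0)<\alpha,\qquad cr^{-\beta}I\preceq\operatorname{Re}P_0\preceq Cr^\beta I.\tag{4.2}
$$

Put $\Delta=\operatorname{diag}(4,4^2,\dots,4^r)$ and $N_0=P_0\Delta$. Then

$$
N_0=\Delta^{1/2}\big(2^{-(i-j)}g_{i-j}\big)_{i,j=1}^r\,\Delta^{1/2}.
$$

The middle factor is the Toeplitz matrix with symbol $g(z/2)=|\phi(z/2)|^2\in(0,9]$. So $N_0$ is symmetric, and $0\prec N_0\preceq9\cdot4^rI$. With $\eta=c_14^{-r}/r$ and a sufficiently small $c_1\le1$, we have

$$
0\prec\eta N_0\preceq\tfrac12\operatorname{Re}P_0,\qquad
G_0:=P_0^{-1}(P_0-\eta N_0)=I-\eta\Delta .\tag{4.3}
$$

**The polynomial.** Let $\|\cdot\|_0$ be the norm defined by $\operatorname{Re}P_0$. Let $J=\operatorname{diag}((-1)^j)$ and $\mathbf 1=(1,\dots,1)^T$. Integrating (4.1) over the arc $|\arg z|\le1/r$ gives $\|\mathbf 1\|_0^2\ge cr^{1+\beta}$. Substituting $-z$ for $z$ and using $\beta<1$, we also get

$$
\|J\mathbf 1\|_0^2\le C\int_0^\pi\Big(\frac{s+1/r}{\pi-s+1/r}\Big)^\beta\min\{r,1/s\}^2\,ds\le Cr^{1-\beta}.
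$$

Since $J^2=I$, it follows that

$$
\|J\|_0\ge cr^\beta.\tag{4.4}
$$

The function

$$
f(\lambda)=\cos\Big(\pi\log_4\frac{1-\lambda}{\eta}\Big)=\sum_{j\ge0}a_j\lambda^j
$$

is analytic in the unit disc and is bounded there by an absolute constant $C_0$. It has real coefficients, and $f(G_0)=J$. Let

$$
p(\lambda)=\sum_{j=0}^k\Big(1-\frac j{k+1}\Big)a_j\lambda^j
$$

be its Fejér mean. Then $|p|\le C_0$ on the closed unit disc. Since $|a_j|\le C_0$,

$$
|f(\lambda)-p(\lambda)|\le\frac{C_0}{(k+1)(1-|\lambda|)^2},\qquad|\lambda|<1 .
$$

The matrix $G_0$ is diagonal with entries in $[1/2,1-4\eta]$. By (4.2), therefore,

$$
\|p(G_0)-J\|_0\le\frac{Cr^\beta}{k\eta^2}.
$$

As $\eta^{-2}\le C\,64^r$, comparison with (4.4) yields a constant $C_4$ such that

$$
\|p(G_0)\|_0\ge cr^\beta\qquad\text{whenever }k\ge C_4\,64^r.\tag{4.5}
$$

**Realization by the preconditioner (1.2).** Let $d\ge r$. By the normal form of real skew-symmetric matrices, $P_0\oplus I_{d-r}$ is real congruent to a direct sum of an identity matrix and blocks

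$$
\begin{pmatrix}1&\tau_j\\-\tau_j&1\end{pmatrix},\qquad0<\tau_j<\tan\alpha=\frac{2\ell}{1-\ell^2}.\tag{4.6}
$$

Let $E_q$ be the lower shift matrix of order $q$. The trailing principal submatrix of order $q-1$ of $(I+\ell_jE_q)(I-\ell_jE_q^T)$ is

$$
(1-\ell_j^2)I+\ell_j(E_{q-1}-E_{q-1}^T).
$$

Its skew-symmetric part has the eigenvalues $\pm2i\ell_j\cos(\pi/q)$. On the corresponding real invariant plane, this submatrix is congruent to (4.6), provided that

$$
\tau_j=\frac{2\ell_j\cos(\pi/q)}{1-\ell_j^2}.
$$

For large $q$ this equation has a solution $\ell_j\in(0,\ell)$.

Let $L$ be the direct sum of these matrices $\ell_jE_q$, a zero matrix of order $d$, and $\ell E_2$. Denote its order by $n$. Then $L$ is strictly lower triangular and $\|L\|_2=\ell$. For $P=(I+L)(I-L^T)$, there is a real $n\times d$ matrix $Z$ with

$$
Z^TPZ=P_0\oplus I_{d-r}.
$$

Let $B$ be the orthogonal projector onto $\operatorname{range}(Z)^\perp$. It is rank deficient, and its null space is $\operatorname{range}(Z)$. With $\widehat P_H=Z^TP_HZ$, define

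$$
N=P_HZ\widehat P_H^{-1}(\eta N_0\oplus0)\widehat P_H^{-1}Z^TP_H,\qquad W=P-N .
$$

The matrix $N$ is symmetric and $Z^TNZ=\eta N_0\oplus0$. By (4.3),

$$
0\preceq N\preceq\tfrac12P_HZ\widehat P_H^{-1}Z^TP_H\preceq\tfrac12P_H .
$$

Hence $W$ is positive definite with skew-symmetric part $L-L^T$. So $P$ is exactly the preconditioner (1.2) of $W$, with $\omega=1$.

Each ratio $x^*Nx/x^*Px$ is either zero or has a reciprocal with real part at least $2$. Therefore $\mathcal F$ lies in the disc $|\lambda-3/4|\le1/4$, and so in the closed unit disc. In the basis $Z$, the map $G$ has the matrix $G_0\oplus I_{d-r}$. The eigenvalues of $I-G$ lie in $[0,1/2]$, so (1.3) converges by [4, Theorem 2.2].

Finally, given $d$ and $k$, take

$$
r=\min\{d,\lfloor\log_{64}(k/C_4)\rfloor\}.
$$

If $r\ge2$, then $r\ge c\min\{d,\log(k+2)\}$, and (4.5) applies. Otherwise $\min\{d,\log(k+2)\}$ is bounded. In that case it suffices to take $p=1$, $L=0_d\oplus\ell E_2$ and $W=P$, with $\operatorname{null}(B)$ spanned by the first $d$ coordinate vectors. We have proved the following.

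**Theorem 4.1.** *For each $\ell\in(0,1)$ there is $c_\ell>0$ with the following property. For all $d,k\ge1$ there exist $n$, a real positive definite $n\times n$ matrix $W$ with $\|L_s\|_2=\ell$, a real rank-deficient $B$ with $\dim\operatorname{null}(B)=d$, and a nonzero real polynomial $p$ of degree at most $k$, such that, for $P$ given by (1.2) with $\omega=1$, the GCP iteration converges and*

$$
\|p(G)\|\ge c_\ell\min\{d,\log(k+2)\}^{(4/\pi)\arctan\ell}\max_{|\lambda|\le1}|p(\lambda)| .
$$

*Here $\mathcal F$ is contained in the closed unit disc, and the norm may be either the $P_H$ norm or the Euclidean norm.*

Every $\alpha\in(0,\pi/2)$ has the form $2\arctan\ell$, so Theorem 2.2 is also of optimal order for every $\alpha$. The examples show in addition that replacing $\mathcal F$ by its convex hull does not reduce this order.

## 5. Conclusion

For a positive definite preconditioning block $P$ of angle at most $\alpha\in(0,\pi/2)$, the ratio field of values controls all polynomials in the constraint-preconditioned matrix on $\operatorname{null}(B)$. The optimal factor has order $\min\{d,\log(k+2)\}^{2\alpha/\pi}$. This separates the two choices of $P$ studied in [4]. The factor is $1$ for $P=\omega H$. For the skew-triangular choice with $0<\omega\|L_s\|_2<1$, it is unbounded in the worst case, with exact exponent $(4/\pi)\arctan(\omega\|L_s\|_2)$.

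The sharpness concerns the inequality for all polynomials. We have not shown that GMRES residuals attain the factor in Corollary 2.3, and we have not optimized $C_\alpha$.
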